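\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{\bar{\chi}}
\newcommand{\cs}{\bar{\chi}^{\ast}}
\newcommand{\um}{\underline{u}}
\newcommand{\bz}{\bm{z}}
\title{What self-thresholding angular-radial models estimate\\ when the body is correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that estimates where the joint tail begins also selects the observations from which extremal dependence is learned. We ask what the bivariate self-thresholding angular-radial (STAR) model of Leonelli and Gamerman learns from a large random sample, in the favourable case of known margins, convex threshold curves and a correctly specified body. For two independent variables its Gamma body is correct. Yet under its default priors the posterior of the coefficient of extremal association converges to $1/2$ instead of $0$, and the odds of asymptotic dependence against tail independence grow like $n^{\log4+o(1)}$. For a smooth, positive, symmetric copula density satisfying two moment inequalities, the limit is $1-\E X/\E X^2$, where $X$ has the limiting law of one exponential component given that the other is extreme. The cause is that the fitted curve leaves every joint extreme in the body. For a Gaussian copula with any positive correlation and a known body, the limit is one, the asymptotic dependence boundary. For the smooth copulas, a threshold prior with bounded hazard rate makes the posterior of the coefficient revert to its prior. Fixing the shape of the curve and giving its level an exponential prior instead sends the posterior probability of tail independence to one, with no change to the likelihood.
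\end{abstract}

\section{Introduction}\label{sec:intro}

The risk of a compound event depends on whether two variables can be extreme together, and this is judged from the few observations declared to lie in the joint tail. Extreme value mixture models leave that declaration to the data, by splicing a body and a tail at an unknown threshold \citep{behrens2004}; see \citet{scarrott2012} and \citet{belzile2026} for reviews and \citet{hu2026} for a multivariate version. In the self-thresholding angular-radial (STAR) model of \citet{lg2026} the threshold is a curve. The coefficient of extremal association $\cb$ of \citet{coles1999} is a parameter, with prior atoms at tail independence, $\cb=0$, and at the asymptotic dependence boundary, $\cb=1$. One fit thus locates the joint tail and assigns probabilities to the dependence classes.

Most distributions, however, have no threshold to be found. If the body describes them well, the likelihood pushes the curve outwards, the prior holds it back, and the tail is fitted to whatever this compromise leaves outside. What does the posterior of $\cb$ then estimate? The question arises already for two independent variables, which the Gamma body of STAR reproduces exactly. \citet{lg2026} note that their tail omits a polynomial factor in this case, without affecting decay rates. They also find inflated estimates under the Frank and Gaussian copulas, which they attribute to association in the body and to the limited range of their scale family. They do not study the limit of the posterior.

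Existing theory approaches the question from three sides. The first concerns Bayesian tail inference with no estimated threshold: \citet{dombry2025} obtain contraction rates above an intermediate order statistic, and \citet{li2019} show that kernel mixtures often miss the tail index. The second concerns selected thresholds: \citet{drees2020} analyse a univariate minimum distance rule and show that it inflates the variance of the Hill estimator. The third is general posterior asymptotics, which gives consistency for the density \citep{schwartz1965} and concentration at minimizers of the Kullback--Leibler divergence \citep{berk1966}. Here the divergence tends to zero as the threshold recedes, whatever the value of $\cb$, so it singles out no limit. The closest phenomenon we know occurs for mixtures of Dirichlet process priors, where the limit can depend on the prior tail of the concentration parameter \citep{freedman1983,linero2026}.

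This paper finds the limit, for known margins, convex threshold curves and a correct body (Section~\ref{sec:model}). For smooth copulas satisfying two moment inequalities, a half-normal threshold prior confines the exceedances to thin strips along the axes. There $\cb$ acts as a regression slope for a second-order term of the radial tail, and its posterior converges to an explicit positive constant although the true value is zero (Sections~\ref{sec:curve} and~\ref{sec:coef}). For Gaussian copulas with positive correlation and a known body it converges to one. For smooth copulas, two changes to the prior together restore the correct class, and neither suffices alone (Section~\ref{sec:other}). Proofs are in Section~\ref{app:proofs}.

\section{A self-thresholding model with a correct body}\label{sec:model}

Throughout, the data are $n$ independent copies of a pair $(E_1,E_2)$ with standard exponential margins, radius $R=E_1+E_2$ and angle $W=E_1/R$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

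\subsection{The spliced radial model}

Given a body density $g_\beta$ with survivor function $\bar G_\beta$, \citet{lg2026} model the radius by
\begin{equation}\label{eq:splice}
f_{R\mid W}(r\mid w)=
\begin{cases}
g_\beta(r\mid w),& r\le\rho(w),\\
\bar G_\beta\{\rho(w)\mid w\}\,\sigma(w)^{-1}\exp[-\{r-\rho(w)\}/\sigma(w)],& r>\rho(w),
\end{cases}
\end{equation}
with threshold curve and tail scale
\[
\rho(w)=\Big\{\Big(\frac{w}{u_1}\Big)^p+\Big(\frac{1-w}{u_2}\Big)^p\Big\}^{-1/p},\qquad
\sigma(w)=1+\cb\,\tau(w)^{1+\nu(w)},\qquad \tau(w)=\frac{\min(w,1-w)}{\max(w,1-w)}.
\]
Here $\cb\in[0,1]$, and $\log\nu$ is a polynomial of fixed degree with Bernstein coefficients $\bz$. They show that the coefficient of \citet{ledford1996} is $\eta=(1+\cb)/2$. Their body is Gamma with shape $\alpha$ and rate $\lambda(w)$, with $\log\lambda$ again a polynomial. The angular density has its own parameters and cancels from the posterior of all others.

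\subsection{Prior specification}

The parameters $\beta$, $\cb$, $\bz$ and the threshold are independent a priori. The entries of $\bz$ are independent normal variables, and $\cb$ has atoms at $0$ and $1$ and a Beta slab, all with positive weight. An anchor $u\ge u_0>0$ has survivor function $e^{-V(t)}$, with $V$ finite and continuously differentiable. Its prior is \emph{heavy} if the hazard rate $V'$ is bounded, and \emph{light} if $V'(t)\sim at^{\gamma-1}$ for some $a>0$ and $1<\gamma<3$. In the light case we put $a_n=V'(\log n)$.

For the \emph{free curve}, $u_1$, $u_2$ and $p$ are independent, and $\log p$ is normal, truncated to the convex range $p\ge1$. For the \emph{level curve}, $u_1=u_2=u$ and $p=1$, so that $\rho\equiv u$. The default prior of \citet{lg2026}, with their recommended restriction $p\ge1$, is the free curve with standard half-normal offsets $u_j-u_0$. It is light, with $a_n\sim\log n$. We write $\Pi_n$ for the posterior; limits of posterior quantities are in probability.

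\subsection{Smooth copulas and correct bodies}

A copula is \emph{smooth} if its density $f_U$ is symmetric, positive and twice continuously differentiable on the closed unit square. Independence, the Frank copulas and the Farlie--Gumbel--Morgenstern (FGM) copulas with $|\theta|<1$ are examples. Every smooth copula has $\eta=1/2$, so the true coefficient is $\cb=0$.

The body is \emph{known} if it is fixed at the true conditional density of $R$ given $W$. It is \emph{correct} if it is known, or if it is a finite-dimensional family that contains this density at $\beta_0$ and is regular in the following sense:
\begin{gather}
|\log\{g_\beta(r\mid w)/g_{\beta_0}(r\mid w)\}|\le C|\beta-\beta_0|(1+r+|\log r|)\quad\text{for $\beta$ near $\beta_0$},\label{eq:B1}\\
\|g_\beta-g_{\beta_0}\|\ge c\min(|\beta-\beta_0|,1),\qquad
\|g_\beta-g_{\beta'}\|\le Ce^{C(|\beta|+|\beta'|)}|\beta-\beta'|,\label{eq:B2}
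\end{gather}
where $\|\cdot\|$ is the $L^1$ norm on $(0,u_0]\times(0,1)$, and the prior of $\beta$ has a density bounded below near $\beta_0$ and exponentially bounded tails. The Gamma body with its default prior is correct under independence (Section~\ref{app:reduce}).

\section{Large-sample properties}\label{sec:theory}

\subsection{The fitted threshold curve}\label{sec:curve}

For a smooth copula let $h(x)=f_U(1,1-e^{-x})$, and let $X$ have density $h(x)e^{-x}$ on $(0,\infty)$. This is the limiting law of $E_2$ given $E_1=t$ as $t\to\infty$, the conditional limit of \citet{heffernan2004}. With $\mu_k=\E X^k$ and $b(x)=1+xh'(x)/h(x)$, define
\[
\cs=1-\frac{\mu_1}{\mu_2},\qquad \kappa_0=\E\{b(X)^2\},\qquad \kappa^\ast=\E[\{b(X)-\cs X\}^2]=\kappa_0-\mu_2(\cs)^2>0 .
\]
The inequality $\cs>0$ holds whenever $\mu_1\ge1$, that is, whenever an extreme value of one component does not lower the mean of the other.

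\begin{proposition}\label{prop:curve}
Let the copula be smooth with $\cs>0$, the body correct, and the curve free with a light prior. There is a constant $C$ such that, for every $\delta>0$, with posterior probability tending to one,
\[
\Big|u_j-\log\frac{\kappa^\ast n}{2a_n(\log n)^2}\Big|<\delta\qquad(j=1,2),
\]
and every observation above the threshold curve has $\min(E_1,E_2)\le C\log\log n$.
\end{proposition}

Under independence and the default prior, about $4(\log n)^3$ observations exceed each anchor, so the tail sample grows without bound. But the sample contains $n^{1-o(1)}$ observations with both components above $C\log\log n$, and all of them are assigned to the body.

\subsection{Dependence coefficients}\label{sec:coef}

The form of $\cs$ can be read from this geometry. At distance $x$ from an axis the true mean radial excess is about $1+b(x)/\log n$, while for small $\nu$ the model offers $1+\cb x/\log n$. The likelihood therefore regresses $b(X)$ on $X$ through the origin, and integration by parts gives the slope $\cs$. The effective slope of the model is in fact $\cb(\log n)^{-\nu}$, so every $\cb\in[\cs,1]$ fits equally well to first order. The tie is broken by the sign of
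\[
\Delta=1+\frac{\E(X\log X)}{\mu_1}-\frac{\E(X^2\log X)}{\mu_2}.
\]

\begin{proposition}\label{prop:main}
Under the conditions of Proposition~\ref{prop:curve}, the posterior of $\cb$ converges weakly to the point mass at $\cs$ if $\Delta>0$, and to the point mass at $1$ if $\Delta<0$. For any value of $\Delta$,
\[
\frac{\log\Pi_n(\cb=0)}{a_n}\to-2\log\frac{\kappa_0}{\kappa^\ast},\qquad
\frac{\log\log n}{a_n}\log\Pi_n(\cb=1)\to-\frac{4\mu_1\cs\max(\Delta,0)}{\kappa^\ast}\log\frac1{\cs}.
\]
In particular the odds $\Pi_n(\cb=1)/\Pi_n(\cb=0)$ tend to infinity.
\end{proposition}

Under independence $X$ is standard exponential and $b\equiv1$, so $\kappa_0=1$ and $\cs=\kappa^\ast=\Delta=1/2$. STAR with its Gamma body and default prior therefore estimates $\eta=3/4$, the value for a Gaussian copula with correlation one half, and
\[
\Pi_n(\cb=0)=n^{-\log4+o_P(1)},\qquad \Pi_n(\cb=1)=n^{-\{\log4+o_P(1)\}/\log\log n}.
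\]
The true class is eventually the least probable of the three. The omitted polynomial factor, which leaves the decay rate of the model unchanged, determines the decay rate that is estimated.

\begin{table}[t]
\centering
\caption{Posterior limits of $\cb$ for the free curve with a light prior.}\label{tab:copulas}
\begin{tabular}{lccl}
\toprule
Copula & true $\cb$ & posterior limit & body\\
\midrule
Independence & $0$ & $1/2$ & Gamma, or any correct body\\
FGM, $|\theta|<1$ & $0$ & $(2+2\theta)/(4+3\theta)$ & correct\\
Frank, $\theta=5$ & $0$ & $0.66$ & correct\\
Gaussian, $0<\varrho<1$ & $\varrho$ & $1$ & known\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:copulas} gives further cases. For the FGM copula $\mu_k=\Gamma(k+1)(1+\theta-\theta2^{-k})$, whence $\Delta=1/2+\theta\log2\,\{(2+\theta)^{-1}-(4+3\theta)^{-1}\}>0$; the limit is positive even under negative association. For the Frank copula with $\theta>0$, $h(x)\propto\exp(-\theta e^{-x})$ is increasing, so $\mu_1\ge1$, and $X$ has a log-concave density. For such a density $\mu_k/\Gamma(k+1)$ is log-concave in $k$ \citep{borell1973}, which gives $\Delta\ge1/2$. The case $\Delta<0$ also occurs. Under the Frank copula $X-\log\theta$ has bounded moments as $\theta\to\infty$, so mixing it into independence with weight $(\log\theta)^{-3/2}$ sends $\Delta$ to $-\infty$.

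At $\theta=5$ the Frank copula has $\mu_1=2.203$ and $\mu_2=6.470$, so the limit of $\eta$ is $0.83$. The misspecification study of \citet{lg2026} reports a mean error of $0.33$ from the true value $0.50$ for this copula, which is the same number. Their body is not correct there and their sample size is $4000$, so the closeness of the agreement may be accidental. Proposition~\ref{prop:main} does show that neither a perfect body nor more data would remove the error.

The Gaussian copula is not smooth, and its exceedances do not stay near the axes.

\begin{proposition}\label{prop:gauss}
Let the copula be Gaussian with correlation $\varrho\in(0,1)$, the body known, and the curve free with a light prior. Then $\Pi_n(\cb\le1-\delta)\to0$ for every $\delta>0$.
\end{proposition}

Observations with a large first component gather along the ray $E_2=\varrho^2E_1$, where the Gaussian limit set touches the unit square. The scale family approaches the square on this ray only as $\cb\to1$, however small $\varrho$ is.

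\subsection{Other priors for the threshold}\label{sec:other}

A light prior holds the anchors low enough for the second-order misfit to be detected. A heavy prior removes the bias, but also the information.

\begin{proposition}\label{prop:heavy}
Let the copula be smooth, the body correct, and the curve free with a heavy prior. Then the posterior of $(\cb,\bz)$ converges in total variation to its prior.
\end{proposition}

In both cases the prior penalizes large anchors, while a larger exponent clears the diagonal of exceedances at a bounded cost. The level curve keeps exceedances in every direction.

\begin{proposition}\label{prop:level}
Let the copula be smooth, the body correct, and the curve level.
\begin{enumerate}
\item[(i)] With a light prior, $\Pi_n(1/M\le\cb\log n\le M)\to1$ for some constant $M$.
\item[(ii)] With an exponential prior for $u-u_0$, of any rate, $\Pi_n(\cb=0)\to1$.
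\end{enumerate}
\end{proposition}

Fixing the shape thus makes the posterior of $\cb$ consistent, and the exponential prior makes the class probability consistent too. Table~\ref{tab:priors} collects the four cases.

\begin{table}[t]
\centering
\caption{Large-sample behaviour for a smooth copula and a correct body, when the true value is $\cb=0$. The first row assumes $\cs>0$ and $\Delta>0$.}\label{tab:priors}
\begin{tabular}{llll}
\toprule
Curve & anchor prior & posterior of $\cb$ & limit of $\Pi_n(\cb=0)$\\
\midrule
free & half-normal & concentrates at $\cs$ & $0$\\
free & exponential & reverts to the prior & prior weight\\
level & half-normal & of order $1/\log n$ & $0$\\
level & exponential & concentrates on the atom at $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

This paper has studied the posterior of a self-thresholding model when the data have no threshold and the body is correct. For smooth copulas, a free curve with a light prior can turn the coefficient of extremal association into a summary of the conditional law of one variable given that the other is extreme. The results favour estimating the level of the threshold, under an exponential prior, with its shape held fixed. They concern asymptotic summaries only, since probabilities at fixed levels are eventually governed by the body and the angular density.

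The results have limitations. First, the expansions are in $\log n$ and $\log\log n$, and we report no new simulations, so they do not measure the bias at a given sample size. Second, the Gamma body is shown to be correct only under independence; for other copulas the results describe the model with a body that contains the truth. Third, we have not determined the limit of $\cb$ in Proposition~\ref{prop:main} when $\cs\le0$ or $\Delta=0$, nor treated concave curves or estimated margins. Finally, Proposition~\ref{prop:level} covers smooth copulas only, and its extension to copulas with $\eta>1/2$ is open.

A different remedy would change the tail. The truncated Gamma tail of \citet{wadsworth2024} retains the polynomial factor and is exact under independence, and with Gamma tails and fixed thresholds \citet{lawler2026} report little sensitivity to the shape of the curve. Whether that remains so when the curve is estimated is a natural next question.

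\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE Supplementary material}\end{center}

\section{Proofs}\label{app:proofs}

Sections~\ref{app:prelim} to~\ref{app:lik} replace the likelihood by a deterministic divergence, using tests in the manner of \citet{schwartz1965} and a covering argument in the manner of \citet{wong1995}. Section~\ref{app:axes} evaluates the divergence, and the remaining sections prove the propositions. Throughout, $n$ is large, and ``with high probability'' means with probability tending to one.

\subsection{Preliminaries}\label{app:prelim}

Write $\pi$ for the prior, $\vartheta=(u_1,u_2,p,\cb,\bz)$, and
\[
\ell=\log n,\qquad L=\log\ell,\qquad m=\ell-7L,\qquad d(u)=\frac{ne^{-u}}{2\ell^2},\qquad \um=\min(u_1,u_2).
\]
Let $P_{\beta,\vartheta}$ be the law of a sample with the true angular density and the radial density \eqref{eq:splice}, and $\mathcal L(\beta,\vartheta)$ its density with respect to the true law $P$. The posterior is proportional to $\mathcal L\,d\pi$. For an event $\Omega$ and a parameter set $A$,
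\begin{equation}\label{eq:fubini}
\E\Big(1_\Omega\int_A\mathcal L\,d\pi\Big)=\int_AP_{\beta,\vartheta}(\Omega)\,d\pi,
\end{equation}
and likewise for $T(\vartheta)=\mathcal L(\beta_0,\vartheta)$. We always combine \eqref{eq:fubini} with Markov's inequality.

Let $f(r,w)$ be the true density of $(R,W)$ and $S(t,w)=\int_t^\infty f(r,w)\,dr$. Let $q(y)=f(t+y,w)/S(t,w)$ be the density of the excess over $t$, and $k(t,w,\sigma)=\int q(y)\log\{q(y)\sigma e^{y/\sigma}\}\,dy\ge0$. Only exceedances contribute to $T$, so
\[
K(\vartheta)=-\E\log T(\vartheta)=n\int_0^1S\{\rho(w),w\}\,k\{\rho(w),w,\sigma(w)\}\,dw .
\]
The curve $\rho$ is nondecreasing in $p$. With $c_p=2-2^{1/p}$, convexity of the $p$-norm gives
\begin{equation}\label{eq:rho}
\um\{1+c_p\min(w,1-w)\}\le\rho(w)\le\min\{u_1/w,\ u_2/(1-w)\}.
\end{equation}
From here on the copula is smooth, except in Section~\ref{app:gauss}.

\emph{Radial expansions.} We have $f(r,w)=e^{-r+H(r,w)}$, where $H=\log r+\log f_U(1-e^{-rw},1-e^{-r(1-w)})$. Put $B=r\,\partial_rH$. Since $xe^{-x}$ and $x^2e^{-x}$ are bounded, so are $H-\log r$, $B$ and $r^2\partial_r^2H$. Also $B\to1$ as $r\to\infty$ for each $w\in(0,1)$, and for $w\ge1/2$,
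\begin{equation}\label{eq:axis}
e^{H(r,w)}/r=h\{r(1-w)\}+O(e^{-r/3}),\qquad B(r,w)=b\{r(1-w)\}+O(e^{-r/3}).
\end{equation}
The functions $\log h$ and $b$ are bounded and Lipschitz, and $b(0)=1$. Fix $\delta_0\in(0,1/8]$ with $b\ge7/8$ on $[0,2\delta_0]$.

The increment $H(t+y,w)-H(t,w)$ equals $B(t,w)y/t+O(y^2/t^2)$ and lies between $-C$ and $C+\log(1+y/t)$. Integrating its exponential against $e^{-y}$ gives $S(t,w)=f(t,w)\{1+B/t+O(t^{-2})\}$, and hence
\begin{equation}\label{eq:q}
\log\{q(y)e^y\}=B(y-1)/t+O\{(1+y)^2/t^2\},\qquad c\le q(y)e^y\le C(1+y/t).
\end{equation}
The mean excess is therefore $1+B/t+O(t^{-2})$. With $v=\log(qe^y)$, we get $k(t,w,1)=\int e^{-y}(ve^v-e^v+1)\,dy=B^2/(2t^2)+O(t^{-3})$. As $k(t,w,\sigma)-k(t,w,1)=\log\sigma-(1-1/\sigma)\int yq(y)\,dy$, uniformly in $w$ and $\sigma\in[1,2]$,
\begin{equation}\label{eq:k}
k=\tfrac12(\sigma-1-B/t)^2+O\{(\sigma-1)^3+t^{-3}\},\qquad k\ge c(\sigma-1)^2-Ct^{-2}.
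\end{equation}
If $m\le t\le\ell$, $\um\ge t$ and $x=\ell\min(w,1-w)$, then \eqref{eq:rho}, \eqref{eq:k} and $\sigma-1\le\tau\le2x/\ell$ give
\begin{equation}\label{eq:crude}
nS\{\rho(w),w\}\le C\ell^3d(t)e^{-c_px/2},\qquad k\{\rho(w),w,\sigma(w)\}\le C(1+x)^2/\ell^2 .
\end{equation}
Finally, $P(R>t)\le C(1+t)e^{-t}$, so with high probability
\begin{equation}\label{eq:good}
\max_iR_i\le\ell+2L,\qquad\#\{i:R_i>m\}\le\ell^9 .
\end{equation}

\subsection{Reduction to the tail likelihood}\label{app:reduce}

Let $I(A)=\int_{A\cap\{\um>m\}}T\,d\pi$, and let $Z$ be the total mass of $I$. We show that, for either curve and a light or heavy prior, with high probability and for all $A$,
\begin{equation}\label{eq:reduce}
\Pi_n(\vartheta\in A)=\{1+o(1)\}\,I(A)/Z+O(e^{-\ell^4}).
\end{equation}

\emph{Low anchors.} For $m\le t\le\ell-1$ there is an event $\Omega_t$ with
\begin{equation}\label{eq:test}
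P(\Omega_t^c)\le C/d(t),\qquad P_{\beta,\vartheta}(\Omega_t)\le e^{-cd(t)}\quad\text{whenever }\um\le t .
\end{equation}
To construct it, consider the $N$ observations with $R>t+1$ and $1-W\le\delta_0/\ell$. Under $P$, $\E N\asymp\ell^2d(t)$, and their excesses over $t+1$ have bounded variance and, by \eqref{eq:axis}, mean at least $1+3/(4\ell)$. Let $\Omega_t$ require that $N\ge\E N/2$, that the average excess is at least $1+1/(2\ell)$, and that the same holds at the other axis. Chebyshev's inequality gives the first bound. If $u_1\le t$, these observations lie above the curve by \eqref{eq:rho}. Under $P_{\beta,\vartheta}$, given their number and angles, their excesses are then independent exponential variables with means at most $1+1/(4\ell)$. Chernoff's bound gives $e^{-cN/\ell^2}$, which proves \eqref{eq:test}. As $d(m)=\ell^5/2$, the integral of $\mathcal L$ over $\{\um\le m\}$ is at most $e^{-c\ell^5}$ with high probability.

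\emph{Distant bodies.} By \eqref{eq:B2}, the set $n^{-1/4}\le|\beta-\beta_0|\le n^{1/4}$ is covered by $\exp(Cn^{1/4})$ balls of $\|\cdot\|$-radius $n^{-1/2}$ centred in it. The true angular density lies between positive constants. So for each ball there is a subset of $\{r\le u_0\}$ whose probability differs from the true one by at least $cn^{-1/4}$ throughout the ball, whatever $\vartheta$, because $\rho\ge u_0$. Let $\Omega$ require the empirical frequencies of all these subsets to be within $cn^{-1/4}/2$ of their true values. Hoeffding's inequality gives $P(\Omega)\to1$, and $P_{\beta,\vartheta}(\Omega)\le\exp(-cn^{1/2})$ on the set. Adding the prior tail, the integral of $\mathcal L$ over $|\beta-\beta_0|>n^{-1/4}$ is at most $\exp(-cn^{1/4})$ with high probability.

\emph{Nearby bodies.} The ratio $\mathcal L(\beta,\vartheta)/T(\vartheta)$ is $\prod_{i\le n}(g_\beta/g_{\beta_0})(R_i\mid W_i)$ times one factor for each exceedance, namely
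\[
(\bar G_\beta/\bar G_{\beta_0})\{\rho(W_i)\mid W_i\}\big/(g_\beta/g_{\beta_0})(R_i\mid W_i).
\]
The numerator is the average of $g_\beta/g_{\beta_0}$ under $q$. For $|\beta-\beta_0|\le n^{-1/4}$ and $\um>m$, \eqref{eq:B1}, \eqref{eq:q} and \eqref{eq:good} show that there are at most $\ell^9$ factors, each $\exp\{O(\ell n^{-1/4})\}$. Integration over these $\beta$ therefore gives $\{1+o(1)\}M_nT(\vartheta)$, with $M_n$ free of $\vartheta$. Restricting to $|\beta-\beta_0|\le n^{-2}$ and using \eqref{eq:B1} shows that $M_n\ge n^{-C}$ with high probability. On \eqref{eq:good}, $T=1$ when $\um>2\ell$, so $Z\ge e^{-C\ell^3}$. Both discarded integrals are thus $O(e^{-\ell^4}M_nZ)$, which proves \eqref{eq:reduce}.

\emph{The Gamma body.} Here $\beta$ collects $\log\alpha$ and the coefficients of $\log\lambda$, with a normal prior. Independence is $\alpha=2$, $\lambda\equiv1$, and
\[
\log(g_\beta/g_{\beta_0})=(\alpha-2)\log r-\{\lambda(w)-1\}r+\alpha\log\lambda(w)-\log\Gamma(\alpha),
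\]
which gives \eqref{eq:B1}. The Fisher informations for $\log\alpha$ and $\log\lambda$ are at most $1+\alpha$, which gives the second part of \eqref{eq:B2} by the Cauchy--Schwarz inequality. For the first part, $|e^x-1|\ge\min(|x|,1)/2$, and equivalence of norms gives $\int\min(|\phi|,1)\ge c\min(\sup|\phi|,1)$ on any finite-dimensional space of continuous functions on a compact interval. Applied to the span of $1$, $r$ and $\log r$ on $[u_0/2,u_0]$, this yields $\|g_\beta-g_{\beta_0}\|\ge c\int\min\{|\log(\alpha/2)|+|\log\lambda(w)|,1\}\,dw$. A second application, to the polynomial $\log\lambda$, completes the verification.

\subsection{Bounds on the tail likelihood}\label{app:lik}

With high probability,
\begin{equation}\label{eq:upper}
\log T(\vartheta)\le-(1-C/L^2)K(\vartheta)+CL^3\qquad\text{for all $\vartheta$ with }\um>m,\ |\bz|\le\ell .
\end{equation}
For deterministic sets $A_n\subset\{\um>m\}$ of positive prior probability on which $K\le K_n$,
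\begin{equation}\label{eq:lower}
\log I(A_n)\ge\log\pi(A_n)-K_n-O_P\{(K_n+1)^{1/2}\}.
\end{equation}

\emph{Proof of \eqref{eq:lower}.} Let $\psi$ be the contribution of one observation to $\log T$, and $\varphi(x)=e^x-1-x$. Since $\E e^\psi=1$, $n\E\varphi(\psi)=K$. For $0<t\le1$, with $x_-=\max(-x,0)$,
\[
\max\{\varphi(tx)/t^2,\ x^2/2\}\le(1+x_-)\varphi(x).
\]
This follows from the power series for $x\ge0$, and from $x^2/(2-x)\le\varphi(x)\le x^2/2$ for $x<0$. By \eqref{eq:q}, $\psi_-\le C$ unless $R>2m$, and then $\psi_-\le CR$. Hence
\[
n\E\{(1+\psi_-)\varphi(\psi)\}\le CK+Cn\E(R^2;R>2m)\le CK+1 .
\]
In particular $\log T$ has variance at most $C(K+1)$. By Jensen's inequality, $\log\{I(A_n)/\pi(A_n)\}$ is at least the prior average of $\log T$ over $A_n$, and Chebyshev's inequality gives \eqref{eq:lower}.

\emph{Proof of \eqref{eq:upper}.} The same estimate gives $\E T^t\le\exp\{-tK+t^2(CK+1)\}$. With $t=L^{-2}$, the inequality in \eqref{eq:upper} fails at a given $\vartheta$ with probability at most $\ell^{-C'}$, where $C'$ can be made arbitrarily large by increasing $C$.

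The function $\min(\rho,3\ell)$ is $C\ell^2$-Lipschitz in $(1/u_1,1/u_2,1/p)$, and $\sigma$ is $C$-Lipschitz in $(\cb,\bz)$ because $|\partial\tau^\nu/\partial\log\nu|\le1$. The parameter set therefore splits into $\ell^C$ cells, on each of which both functions vary by at most $\ell^{-11}$ in supremum norm. In each cell choose $\vartheta'$, with curve $\rho'$, at which $K$ is within one of its supremum over the cell. On \eqref{eq:good}, an observation above both $\rho$ and $\rho'$ changes $\psi$ by $O(\ell^{-10})$. An observation above only one of them contributes $O(1)$, by \eqref{eq:q}. Thus, on the cell,
\[
\log T(\vartheta)\le\log T(\vartheta')+C+C\,\#\{i:|R_i-\rho'(W_i)|\le\ell^{-11}\}.
\]
The count is binomial with mean $O(\ell^{-3})$, so it exceeds $C'L$ with probability $O(\ell^{-C'})$. A union bound over the cells proves \eqref{eq:upper}.

\subsection{The divergence near the axes}\label{app:axes}

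Let the curve be free and the prior light. Suppose that $\um>m$ and $|\bz|\le a_n^{1/2}L$; since $\gamma<3$, this bound is at most $\ell^{1-c}$. Put $\nu_1=\nu(1)$, $\nu_2=\nu(0)$ and
\[
\kappa_n(\cb,\nu)=\E[\{b(X)-\cb X\min(X/\ell,1)^\nu\}^2].
\]
This lies between positive constants, because the expression in braces is at least $5/8$ when $X\le2\delta_0$. We claim that
\begin{equation}\label{eq:K}
K(\vartheta)\ge\sum_{j:\,u_j\le\ell}d(u_j)\{\kappa_n(\cb,\nu_j)-C/L^2\}.
\end{equation}
The reverse inequality holds, with $+C/L^2$, if $u_1,u_2\le\ell$, $|u_1-u_2|\le1$ and $p\ge2$.

\emph{Proof of \eqref{eq:K}.} Let $u_1\le\ell$ and $w=1-x/\ell$ with $0\le x\le L$. By \eqref{eq:rho}, $m\le\rho(w)\le u_1/w=u_1+x+O(L^2/\ell)$. By \eqref{eq:axis},
\begin{equation}\label{eq:S}
S\{\rho(w),w\}\ge S(u_1/w,w)=\ell e^{-u_1}h(x)e^{-x}\{1+O(\ell^{-c})\},
\end{equation}
and $\ell B/\rho=b(x)+O(\ell^{-c})$. Moreover $|\log\nu(w)-\log\nu_1|\le C|\bz|L/\ell$, so $\ell\{\sigma(w)-1\}=\cb x(x/\ell)^{\nu_1}+O(\ell^{-c})$. Then \eqref{eq:k} gives
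\[
2\ell^2k=\{b(x)-\cb x(x/\ell)^{\nu_1}\}^2+O(\ell^{-c}).
\]
Integrate with $|dw|=dx/\ell$, note that $\{X>L\}$ contributes $O(L^2/\ell)$ to $\kappa_n$, and repeat at the other axis. Since $k\ge0$ elsewhere, \eqref{eq:K} follows. Under the additional conditions, $\rho(w)=u_1/w-O(L^2/\ell)$, so the last expression in \eqref{eq:S} is also an expansion of $S\{\rho(w),w\}$. By \eqref{eq:crude} the remaining angles contribute $O\{d(\um)\ell^{-c}\}$, which gives the reverse inequality.

\emph{The least squares problem.} Since $bh=(xh)'$, integration by parts gives $\E\{b(X)X^k\}=\mu_{k+1}-k\mu_k$. Hence
\[
F(s,\nu)=\E[\{b(X)-sX^{1+\nu}\}^2]=\kappa_0-2s\{\mu_{2+\nu}-(1+\nu)\mu_{1+\nu}\}+s^2\mu_{2+2\nu}.
\]
Assume $\cs>0$. Differentiating, and using $1-\cs=\mu_1/\mu_2$, gives $D=\partial_\nu F(\cs,0)=2\mu_1\cs\Delta$. So on $[0,1]^2$,
\begin{equation}\label{eq:F}
F(s,\nu)=\kappa^\ast+\mu_2(s-\cs)^2+\nu\{D+O(|s-\cs|+\nu)\}.
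\end{equation}
For $\nu\le L^{-1/2}$ we have $\kappa_n(\cb,\nu)=F(\cb\ell^{-\nu},\nu)+O(1/\ell)$. For $\nu>L^{-1/2}$, dominated convergence gives $\kappa_n(\cb,\nu)=\kappa_0+o(1)$ uniformly, and $\kappa_0>\kappa^\ast$.

For a nonempty closed set $A\subset[0,1]$, let $\kappa_n(A)$ be the infimum of $\kappa_n(\cb,\nu)$ over $\cb\in A$ and $\nu>0$. If $A$ does not meet $[\cs,1]$, then $\liminf\kappa_n(A)>\kappa^\ast$. Otherwise
\begin{equation}\label{eq:min}
L\{\kappa_n(A)-\kappa^\ast\}\longrightarrow\min_{\cb\in A\cap[\cs,1]}D\log(\cb/\cs).
\end{equation}
Indeed, take any sequence $(\cb,\nu)$ along which $\kappa_n\le\kappa^\ast+o(1)$ and $\cb\to\cb_\infty\in A$. Then $\nu\le L^{-1/2}$ eventually, and \eqref{eq:F} forces $\cb\ell^{-\nu}\to\cs$, that is, $L\nu\to\log(\cb_\infty/\cs)$. So $\cb_\infty\ge\cs$, and \eqref{eq:F} gives the lower bound in \eqref{eq:min}. Conversely, for $\cb\ge\cs$,
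\begin{equation}\label{eq:nuhat}
\hat\nu=L^{-1}\log(\cb/\cs)+L^{-2}\quad\text{gives}\quad\kappa_n(\cb,\hat\nu)=\kappa^\ast+L^{-1}D\log(\cb/\cs)+O(L^{-2}).
\end{equation}
This expansion persists when $\cb$ and $\log\hat\nu$ are perturbed by $O(L^{-2})$.

\subsection{Proof of Propositions~\ref{prop:curve} and~\ref{prop:main}}\label{app:main}

\emph{The anchors.} Let $J(\kappa)=\min_{m\le u\le\ell}\{V(u)+\kappa d(u)\}$, for $\kappa$ in a compact subset of $(0,\infty)$. The point $u_\kappa=\log\{\kappa n/(2a_n\ell^2)\}=\ell-(\gamma+1)L+O(1)$ lies well inside $[m,\ell]$. On this interval the function being minimized has derivative $a_n\{1+o(1)-e^{u_\kappa-u}\}$. Its minimizers are therefore $u_\kappa+o(1)$, and it exceeds $J(\kappa)+c\,a_n$ when $|u-u_\kappa|\ge\delta$, with $c$ depending on $\delta$. Shifting $u$ by $\log(\kappa'/\kappa)$ turns $\kappa'd(u)$ into $\kappa d(u)$. Applying this shift in both directions gives, uniformly,
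\begin{equation}\label{eq:J}
J(\kappa')-J(\kappa)=\{1+o(1)\}\,a_n\log(\kappa'/\kappa).
\end{equation}
Since $d(\ell)\to0$, the same facts give
\begin{equation}\label{eq:int}
\int_m^\infty\exp\{-\kappa d(u)1(u\le\ell)\}\,V'(u)e^{-V(u)}\,du\le\ell^Ce^{-J(\kappa)},
\end{equation}
with an extra factor $e^{-ca_n}$ if the integral is restricted to $|u-u_\kappa|\ge\delta$.

\emph{Upper bound.} By \eqref{eq:fubini}, $I(|\bz|>a_n^{1/2}L)\le\exp\{-2V(m)-ca_nL^2\}$ with high probability. As $J(\kappa)\le V(m)+Ca_nL$, this part is negligible in all that follows. On its complement, \eqref{eq:upper}, \eqref{eq:K}, \eqref{eq:J} and \eqref{eq:int} give, for closed $A$,
\begin{equation}\label{eq:IA}
\log I(\cb\in A)\le-2J\{\kappa_n(A)\}+o_P(a_n/L).
\end{equation}
Here we use that $a_n$ grows as a power of $\ell$, so that $L^3=o(a_n/L)$.

\emph{Lower bound.} Equality holds in \eqref{eq:IA} for $A=\{0\}$, $\{1\}$ and $[0,1]$. For $A=\{0\}$ take $\cb=0$ and $\hat\nu=1$. For $A=\{1\}$, and for $A=[0,1]$ when $\Delta<0$, take $\cb=1$ and $\hat\nu$ from \eqref{eq:nuhat}. In the remaining case take $\cb\in[\cs,\cs+L^{-2}]$ and $\hat\nu=L^{-2}$. Let $\hat u$ attain $J\{\kappa_n(A)\}$, and define $A_n$ by requiring also that $p\ge2$, that $u_1,u_2\in[\hat u,\hat u+1/a_n]$, and that every entry of $\bz$ is within $L^{-2}$ of $\log\hat\nu$. Then $\log\pi(A_n)\ge-2V(\hat u)-CL$. By the reverse of \eqref{eq:K}, with \eqref{eq:min} and \eqref{eq:nuhat}, $K\le2d(\hat u)\{\kappa_n(A)+o(1/L)\}$ on $A_n$. As $d(\hat u)=O(a_n)$, the claim follows from \eqref{eq:lower}.

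\emph{Proposition~\ref{prop:main}.} By \eqref{eq:reduce} and \eqref{eq:J},
\[
\log\Pi_n(\cb\in A)\le-\{2+o(1)\}\,a_n\log\frac{\kappa_n(A)}{\kappa_n([0,1])}+o_P(a_n/L),
\]
with equality for $A=\{0\}$ and $A=\{1\}$. The two rates follow from $\kappa_n(\{0\})=\kappa_0$ and \eqref{eq:min}. For the weak limits, take $A=\{|\cb-\cs|\ge\delta\}$ if $\Delta>0$, and $A=[0,1-\delta]$ if $\Delta<0$. In both cases $\kappa_n(A)\ge\kappa_n([0,1])+c/L$, so $\Pi_n(\cb\in A)\to0$.

\emph{Proposition~\ref{prop:curve}.} We have $\log Z=-2J(\kappa^\ast)+o_P(a_n)$, so the extra factor in \eqref{eq:int} proves the statement about the anchors.

Next let $u_1,u_2\in(m,\ell]$ and $p\le1+1/L$. For $w=1-x/\ell$ with $\delta_0\le x\le2\delta_0$, monotonicity in $p$ and $\ell^{-1/L}=1/e$ give $\rho(w)\le u_1/w-x/e+o(1)$. The bound \eqref{eq:S} then improves by a factor $e^{\delta_0/e}+o(1)$ on an interval where $2\ell^2k\ge c$. So \eqref{eq:K} holds with $\kappa_n+c$ in place of $\kappa_n$, and \eqref{eq:J} gives $\Pi_n(p\le1+1/L)\to0$.

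Finally let $p>1+1/L$ and $\min(w,1-w)\ge s=40L/\ell$. The $p$-norm of $(w,1-w)$ is at most the $(1+1/L)$-norm of $(s,1-s)$, whose $(1+1/L)$th power is at most $1-s+s^{1+1/L}\le1-s/2$. Hence $\rho(w)\ge m(1+s/4)>\ell+2L$. On \eqref{eq:good}, every exceedance therefore has $\min(W,1-W)<s$, and so $\min(E_1,E_2)\le41L$.

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

The body is known, so the posterior is proportional to $T\,d\pi$. Put $t_i=\ell-\log a_n-i$ and $\zeta(x)=\Phi^{-1}(1-e^{-x})$. We have $\zeta(E_2)=\varrho\zeta(E_1)+(1-\varrho^2)^{1/2}N$, with $N$ standard normal and independent of $E_1$, and $\zeta(x)\sim(2x)^{1/2}$ as $x\to\infty$. So $E_2/E_1\to\varrho^2$ in probability given $E_1>t$, as $t\to\infty$.

\emph{Upper bound.} Consider the observations with $E_1>t$ and $\varrho^2/2\le E_2/E_1\le1$. Under $P$ their expected number is $\{1+o(1)\}ne^{-t}$, and $E_1-t$ has mean $1+o(1)$ and bounded variance among them. Under the model with $u_1\le t$ and $\cb\le1-\delta$, given the angle, $E_1-t$ is exponential with mean $\sigma/(1+\tau)\le1-\delta\varrho^2/4$. As for \eqref{eq:test}, we obtain events $\Omega_i$ with $P(\Omega_i^c)\le Ce^{-i}/a_n$, whose model probability is at most $\exp(-ca_ne^i)$ when $\um\le t_i$ and $\cb\le1-\delta$. Intersect them over $0\le i\le i_n=\lceil4L\rceil$. The right side of \eqref{eq:fubini}, for $A=\{\cb\le1-\delta\}$, is then at most
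\[
e^{-2V(t_0)}+\sum_{i<i_n}\exp\{-2V(t_{i+1})-ca_ne^i\}+e^{-c\ell^4}.
\]
Since $V(t_i)\ge V(t_0)-2a_ni$ and $V(t_0)=O(\ell^3)$, there is a constant $C_\delta$ such that, with high probability,
\begin{equation}\label{eq:gup}
\log\int_{\cb\le1-\delta}T\,d\pi\le-2V(t_0)+C_\delta a_n .
\end{equation}

\emph{Lower bound.} Fix $M>C_\delta$ and let $u=t_0-M$. Define $A_n$ by $\cb=1$, $u_1,u_2\in[u,u+1/\ell]$, $p\ge\ell^2$, and all entries of $\bz$ at most $-\log L$. Then $\log\pi(A_n)\ge-2V(t_0)+\{2M-o(1)\}a_n$. We show below that $\sup_{A_n}K=o(ne^{-u})=o(a_n)$. As $\E(\log T)_+\le\E T=1$, we have $\E(\log T)_-\le K+1$. Jensen's inequality then gives $\log\int_{A_n}T\,d\pi\ge\log\pi(A_n)-o_P(a_n)$, and comparison with \eqref{eq:gup} proves the proposition.

\emph{The divergence on $A_n$.} By symmetry take $w\ge1/2$, and use $t=E_1$ as the coordinate along the ray, which does not change $k$. The threshold is then within one of $u$, and the model excess is exponential with mean $(1+\tau^{1+\nu})/(1+\tau)\in[1-1/L,1]$. Up to a constant, the true log density along the ray is
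\[
\log t-(1+\tau)t+\frac{2\varrho\zeta(t)\zeta(\tau t)-\varrho^2\zeta(t)^2-\varrho^2\zeta(\tau t)^2}{2(1-\varrho^2)}.
\]
Mills' ratio gives $x\zeta'(x)\sim(x/2)^{1/2}$ as $x\to\infty$, and $\zeta(x)^2+\{x\zeta'(x)\}^2\le C(1+x+|\log x|)$ for all $x>0$. For $t\ge u-1$ the derivative of the log density is therefore bounded in modulus by $\Lambda=C\{1+|\log\tau|/(u-1)\}$. Uniformly for $\tau$ bounded away from zero, it equals $-1-(\tau^{1/2}-\varrho)^2/(1-\varrho^2)+o(1)$.

Fix a small $\varepsilon>0$. If $|\tau-\varrho^2|\le\varepsilon$, the log ratio of the two excess densities is at most $C\varepsilon(1+y)$ in modulus, so $k\le C\varepsilon$. For any $\tau$ the true excess density is at most $\Lambda$, because its logarithm is $\Lambda$-Lipschitz on a half-line. So $k$ is at most $\log\Lambda$ plus twice the true mean excess. Consequently
\[
K\le Cne^{-u}\Big[\varepsilon+\E\Big\{\Big(1+\frac{|\log\tau|}{u-1}+Y\Big)1(|\tau-\varrho^2|>\varepsilon,\ E_2\le E_1)\ \Big|\ E_1>u-1\Big\}\Big],
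\]
where $Y=E_1-u+1$ is conditionally standard exponential. The indicator tends to zero in probability. Also $|\log\tau|\le\log E_1+(\log E_2)_-$, which has conditional mean $O(\log u)$ because $E_2$ is stochastically increasing in $E_1$. The expectation thus tends to zero, and $\varepsilon$ is arbitrary.

\subsection{Proof of Proposition~\ref{prop:heavy}}

Now let $t_i=\ell-2L-i$, so that $d(t_i)=e^i/2$, and let $\pi_n=\pi(\um>t_0)$. The bounded hazard rate gives $\pi(\um>t_i)\le e^{Ci}\pi_n$. By \eqref{eq:crude}, $K$ is bounded on $\{\um>t_0,\ p\ge2\}$, so \eqref{eq:lower} gives $\pi_n/Z=O_P(1)$.

Fix an integer $M$, and let $\Omega$ be the intersection of the events $\Omega_{t_i}$ of \eqref{eq:test} over $M\le i\le5L$. Then
\begin{equation}\label{eq:shell}
P(\Omega^c)\le Ce^{-M},\qquad \E\{1_\Omega I(\um\le t_M)\}\le\pi_n\sum_{i\ge M}\exp\{C(i+1)-ce^i\}.
\end{equation}
For $\um>t_M$, let $\vartheta^\circ$ be $\vartheta$ with $\cb$ set to zero. The divergence of the exponential law with mean one from that with mean $\sigma\ge1$ is at most $(\sigma-1)^2/2$. By Pinsker's inequality and \eqref{eq:crude},
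\[
\{\E|T(\vartheta)-T(\vartheta^\circ)|\}^2\le n\int_0^1S(\rho,w)(\sigma-1)^2\,dw\le Ce^M\ell^2\int_0^{\ell/2}e^{-c_px/2}\Big(\frac{2x}{\ell}\Big)^{2+2\min\nu}dx .
\]
For fixed $p>1$ and $\bz$ this tends to zero, uniformly in the anchors and $\cb$. The left side is at most four, so dominated convergence gives $\int_{\um>t_M}|T(\vartheta)-T(\vartheta^\circ)|\,d\pi=o_P(\pi_n)$.

With \eqref{eq:shell}, the total variation distance between $I$ and the measure $1(\um>t_M)T(\vartheta^\circ)\,d\pi$, divided by $Z$, tends to zero in probability as $n\to\infty$ and then $M\to\infty$. Since $T(\vartheta^\circ)$ is free of $(\cb,\bz)$, the latter measure has $(\cb,\bz)$-marginal proportional to the prior. The result follows from \eqref{eq:reduce}.

\subsection{Proof of Proposition~\ref{prop:level}}

\emph{The divergence.} For $m<u\le\ell$ put $\tilde d(u)=f_U(1,1)\ell\,d(u)$, $\tilde\kappa=K/\tilde d(u)$ and $Q(w)=\ell\{\sigma(w)-1\}$. The ratio $S(u,w)/\{f_U(1,1)\ell e^{-u}\}$ lies between positive constants. Both this ratio and $B(u,w)$ tend to one for each $w\in(0,1)$, uniformly in $u$. By \eqref{eq:k} and bounded convergence, uniformly in the parameters,
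\begin{equation}\label{eq:level}
\tilde\kappa\ge\int\min\{(Q-1)^2,1\}\,dw-o(1),\qquad
\tilde\kappa+C\ge c\int Q^2\,dw\ge\frac{c\,(\ell\cb)^2}{1+\max\nu},
\end{equation}
and $\tilde\kappa=\int(Q-1)^2\,dw+o(1)$ when $Q\le1$. If $1/2\le\ell\cb\le1$ and $|\bz|\le1$, then $\tau^4/2\le Q\le1$. So $\tilde\kappa\le1-2\delta$, for some $\delta>0$, on a set of values of $(\cb,\bz)$ with prior probability at least $\ell^{-C}$.

We claim that, for some $M$ and all large $n$,
\begin{equation}\label{eq:gap}
\tilde\kappa\ge1-\delta\qquad\text{whenever }\ell\cb\notin[1/M,M].
\end{equation}
For small $\ell\cb$ this follows from $Q\le\ell\cb$. Suppose that $\tilde\kappa<1-\delta$ along a sequence with $\ell\cb\to\infty$. By \eqref{eq:level}, $\delta/8\le Q\le2$ on a set of measure at least $\delta/4$, and $\tau$ is bounded away from $0$ and $1$ on a subset of measure at least $\delta/8$. On that subset $(1+\nu)|\log\tau|=\log(\ell\cb)+O(1)$, so the polynomial $\log\nu-\log\log(\ell\cb)$ is bounded there. By Remez's inequality, the supremum on $[0,1]$ of a polynomial of fixed degree is at most a constant multiple of its supremum on any subset of measure $\delta/8$. Hence $\max\nu\le C\log(\ell\cb)$, and \eqref{eq:level} gives $\tilde\kappa\to\infty$, a contradiction.

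If $\ell\cb\le M$, then $Q\le M\tau\le1/2$ on a fixed interval. Together with \eqref{eq:gap}, this shows that $\tilde\kappa\ge c$ for all parameter values.

\emph{Part (i).} Define $\tilde J$ like $J$, with $\tilde d$ in place of $d$. Its minimizers are $\ell-\gamma L+O(1)$, and \eqref{eq:J} and \eqref{eq:int} hold for it. The upper and lower bounds of Section~\ref{app:main}, with one anchor, give
\[
\log I(\ell\cb\notin[1/M,M])\le-\tilde J(1-\delta)+o_P(a_n),\qquad\log Z\ge-\tilde J(1-2\delta)-o_P(a_n).
\]
The result follows from \eqref{eq:J} and \eqref{eq:reduce}.

\emph{Part (ii).} Let $t=\ell-L$, so that $\tilde d(t)$ is constant, and let $\pi_n=\pi(u>t)\ge n^{-C}$. By \eqref{eq:k}, $K$ is bounded on $\{\cb=0,\ u>t\}$, so $\pi_n/Z=O_P(1)$ by \eqref{eq:lower}. It remains to show that $I(\cb>0)=o_P(\pi_n)$.

The sets $\{u>t+\log L\}$ and $\{|\bz|>\ell\}$ have prior probability $o(\pi_n)$ and are negligible by \eqref{eq:fubini}. Outside them, $\{K>L^4\}$ contributes at most $e^{-L^4/2}\pi(u>m)\le e^{-L^4/2}\ell^C\pi_n$, by \eqref{eq:upper}. On the remainder, $\tilde\kappa\ge c$ forces $u\ge t-4\log L-C$, an event of prior probability at most $L^C\pi_n$. There also $\tilde d(u)\ge c/L$, so $\tilde\kappa\le CL^5$. By \eqref{eq:level}, either $0<\cb\le\ell^{-1/2}$ or $\max\nu\ge\ell^{1/2}$. This event has prior probability $O(\ell^{-c})$ and is independent of $u$. The remainder therefore has prior probability $O(L^C\ell^{-c}\pi_n)=o(\pi_n)$, and \eqref{eq:fubini} and \eqref{eq:reduce} complete the proof.

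\end{document}
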